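\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bz}{\mathbf{z}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cond}[1]{($\mathcal A$.#1)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Minimax rates for sparse intensity estimation of spatial point processes under conditions on finitely many product densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Results on regularized estimation of a log-linear intensity often control the dependence between points through the first $k$ product densities. We determine what such conditions allow when $s$ out of $p$ covariates are informative, the expected number of points is of order $\mu$, and the covariate effects have bounded $\ell_1$ norm. Fix $k\ge2$ and let $m=\lfloor k/2\rfloor$. For every bounded and well-conditioned family of covariates, and in a range of dimensions that contains $p^2=o(\mu)$, the minimax rate is $\sqrt{s/\mu}\,(p/s)^{1/(2m)}$. The lasso attains it, and the lower bound holds among processes whose first $k$ product densities are exactly those of a Poisson process. In particular, the rate $\sqrt{p/\mu}$ of Choiruddin, Coeurjolly and Letu\'e cannot be improved, even if $s=1$ and the pair correlation function equals one. With more covariates than points, the answer depends on the design. For the same processes, $k\ge4$ and fixed $s$, effects of a small fixed size can be selected among up to $\mu^m$ covariates of a factorial design. For random sign images of sufficiently fine polynomial resolution the limit is $\mu^{2m-1}$, up to a logarithm. Both exponents are sharp.
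\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about a spatial point pattern is which environmental variables explain where the points occur. It is commonly addressed by fitting the intensity model
\begin{equation}\label{eq:int}
\rho(u;\bbeta)=\exp\{\bbeta^\top\bz(u)\},\qquad u\in D\subset\mathbb R^d,
\end{equation}
where $\bz(u)$ collects an intercept and $p$ covariates. The Poisson likelihood can be used for this purpose without a model for the interaction between points, because its score is unbiased and the variance of the score involves only the pair correlation function $g$.

Choiruddin, Coeurjolly and Letu\'e \cite{CCL} study the adaptive lasso and an adaptive Dantzig selector when $p$ and the number $s$ of informative covariates grow with the expected number of points $\mu$. Apart from a central limit theorem for the score and the non-degeneracy of its variance, their only condition on the dependence is
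\begin{equation}\label{eq:C4}
\int_D\int_D\rho(u)\rho(v)\,|g(u,v)-1|\,\dd u\,\dd v=O(\mu).
\end{equation}
For $p^4=o(\mu)$ they prove that the adaptive lasso converges at rate $\sqrt{p/\mu}$. They also obtain oracle properties, with tuning parameters that are small on the true support and large outside it. Earlier results for increasing domains are in \cite{CCL17}. Random tuning parameters are allowed in \cite{CBC}, with the same rate and the same restriction on $p$.

The rate $\sqrt{p/\mu}$ is also that of the unpenalized estimator. For Poisson data and for counting processes, by contrast, the error of the lasso depends on $p$ through a logarithm \cite{HRR,IPR}. One may therefore hope that a finer analysis would give $\sqrt{s\log p/\mu}$ under \eqref{eq:C4}, perhaps after adding conditions on a few more product densities. Upper bounds that are polynomial in $p$ are familiar for dependent data under moment conditions \cite{AD}, and classes of point processes defined by cumulant bounds have been used in minimax estimation of the structure factor \cite{Mas}. We know of no lower bound that settles the question for model \eqref{eq:int}.

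In this paper we show that no fixed number of product densities gives the logarithmic rate, and we find the rate that they do give. Fix $k\ge2$ and put $m=\lfloor k/2\rfloor$. We consider covariate effects of bounded $\ell_1$ norm and obtain two sets of results.

The first holds for \emph{every} bounded and well-conditioned family of covariates, in a range of dimensions that includes $p^2=o(\mu)$. Under the analogue of \eqref{eq:C4} up to order $k$, the minimax rate is $\sqrt{s/\mu}\,(p/s)^{1/(2m)}$. For bounded $s$, the smallest effect that can be selected has order $p^{1/(2m)}/\sqrt\mu$. The lower bounds use only processes that have exactly the Poisson product densities up to order $k$ and whose score is asymptotically normal in every direction. Taking $k=2$ shows that sparsity brings no gain in rate under the conditions of \cite{CCL}.

The second concerns the same processes when $s$ is fixed, $k\ge4$ and $p$ exceeds $\mu$. The selection threshold is then no longer the same for all designs. It remains $p^{1/(2m)}/\sqrt\mu$ for a factorial design. For random sign images of sufficiently fine polynomial resolution it becomes $(p\mu)^{1/(4m)}/\sqrt\mu$, up to a logarithmic factor, although both designs are asymptotically orthonormal.

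Several known ideas enter the proofs. Baddeley and Silverman \cite{BS} constructed a non-Poisson process with Poisson second-order structure. Sums of $k$-wise independent bits can have tails as heavy as their moments permit \cite{BGP,PYY}. Matching Gaussian moments is a standard way to conceal a signal \cite{DKS}. Rates of the form $\sqrt s\,(p/s)^{1/a}$ are known in the sequence model with independent noise having polynomial tails of order $a$ \cite{CCNT}. Our difficulty is that all $p$ coordinates of the score are computed from the same points, with covariates that we do not choose. They must be given heavy tails simultaneously while the product densities stay exactly as they were.

\section{Background and framework}\label{sec:background}

Let $\bX$ be a simple point process on a bounded set $D\subset\mathbb R^d$ of volume $|D|>0$. Its product densities $\rho^{(l)}$ are defined by the Campbell formula
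\begin{equation}\label{eq:campbell}
\E\sum^{\neq}_{u_1,\dots,u_l\in\bX}F(u_1,\dots,u_l)=\int_{D^l}F\rho^{(l)},\qquad F\ge0 .
\end{equation}
Its factorial cumulant densities $\gamma^{(l)}$ are defined by $\rho^{(l)}(u_1,\dots,u_l)=\sum_\pi\prod_{B\in\pi}\gamma^{(|B|)}(u_B)$, where $\pi$ runs over the partitions of $\{1,\dots,l\}$. Thus $\gamma^{(1)}=\rho$ and $\gamma^{(2)}(u,v)=\rho(u)\rho(v)\{g(u,v)-1\}$.

In \eqref{eq:int} we write $\bz=(z_0,\dots,z_p)^\top$ with $z_0=1$, and $S(\bbeta)=\{j\ge1:\beta_j\ne0\}$. Let $\bbeta_*=(\theta,0,\dots,0)^\top$, $\rho_*=\ee^\theta$ and $\mu=\rho_*|D|$. For $1\le s\le p$ and $\delta>0$, define
\begin{align*}
\Theta(s)&=\{\bbeta:\ |S(\bbeta)|\le s,\ \|\bbeta-\bbeta_*\|_1\le1\},\\
\Theta(s,\delta)&=\{\bbeta\in\Theta(s):\ |\beta_j|\ge\delta\text{ for all }j\in S(\bbeta)\}.
\end{align*}
Our covariates are bounded by one, so $\ee^{-1}\rho_*\le\rho(\cdot;\bbeta)\le\ee\rho_*$ on $\Theta(s)$.

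The quantities $D,\bz,\theta,p,s,\delta$ depend on an index $n$, which we omit, and $\mu,p\to\infty$ as $n\to\infty$. As in \cite{CCL}, this covers both growing windows and growing intensities. The integer $k\ge2$ and a constant $K\ge2$ are fixed, and $m=\lfloor k/2\rfloor$. We use two classes of laws with intensity $\rho(\cdot;\bbeta)$:
\begin{align*}
\mathcal B_k(\bbeta)&=\Big\{\P:\ \int_{D^l}|\gamma^{(l)}|\le K\mu\ \text{ for }2\le l\le k\Big\},\\
\mathcal P_k(\bbeta)&=\Big\{\P:\ \rho^{(l)}(u_1,\dots,u_l)=\prod_{i=1}^l\rho(u_i;\bbeta)\ \text{ for }1\le l\le k\Big\}.
\end{align*}
The class $\mathcal B_2$ expresses condition \eqref{eq:C4}, and $\mathcal B_k$ is a Brillinger-type condition of order $k$. On $\mathcal P_k$ the cumulant densities of orders $2,\dots,k$ vanish, so $\mathcal P_k\subset\mathcal B_k$. A lower bound over $\mathcal P_k$ therefore applies under any condition on the first $k$ product densities that Poisson processes satisfy.

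The difficulty of variable selection is measured by
\[
\mathcal R_k(s,\delta)=\inf_{\hat S}\ \sup_{\bbeta\in\Theta(s,\delta)}\ \sup_{\P\in\mathcal P_k(\bbeta)}\P\{\hat S\ne S(\bbeta)\}.
\]
Here and below, infima run over all measurable functions of the pattern, which may depend on the covariates and on $\mu,s,\delta,k$.

\section{Methodologies}\label{sec:method}

\subsection{Lasso and thresholded lasso}

The Poisson log-likelihood and its score are
\[
\ell(\bbeta)=\sum_{u\in\bX}\bbeta^\top\bz(u)-\int_D\rho(u;\bbeta)\,\dd u,\qquad
\bU(\bbeta)=\sum_{u\in\bX}\bz(u)-\int_D\bz(u)\rho(u;\bbeta)\,\dd u .
\]
Our upper bounds are attained by the lasso with a free intercept and by its thresholded support,
\begin{equation}\label{eq:lasso}
\hat\bbeta_\lambda=\arg\max_{\bbeta}\Big\{\mu^{-1}\ell(\bbeta)-\lambda\sum_{j=1}^p|\beta_j|\Big\},\qquad
\hat S_\lambda=\{j\ge1:|\hat\beta_{\lambda,j}|>\delta/2\}.
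\end{equation}
On the event $\hat S_\lambda=S(\bbeta)$, refitting the selected model gives the oracle estimator.

\subsection{Thinning with $k$-wise independent decisions}\label{sec:thinning}

Let $\bX_0=\{x_1,\dots,x_N\}$ be a Poisson process on $D$ with intensity $2\rho_*$, listed in lexicographic order. We call it the parent process. Let $f:D\to[-1,1]$. Given $\bX_0$, draw signs $\omega_1,\dots,\omega_N\in\{-1,1\}$ with means $f(x_i)$, any $k$ of which are independent, and set $\bX=\{x_i:\omega_i=1\}$. Conditioning on $\bX_0$ and applying \eqref{eq:campbell} to it gives
\begin{equation}\label{eq:thin}
\rho^{(l)}(u_1,\dots,u_l)=\prod_{i=1}^l\rho_*\{1+f(u_i)\},\qquad l\le k .
\end{equation}

We use the remaining freedom in the law of the signs to give a spurious effect to a few randomly chosen covariates. On its own, this would correlate the signs. We cancel the correlations up to order $k$ by slightly reducing the ordinary fluctuations of the pattern along all the covariates. An observer then sees several effects of the same size and cannot tell which of them belong to the intensity.

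\section{Asymptotic results}\label{sec:results}

Define
\[
r=\sqrt{\frac s\mu}\,\Big(\frac ps\Big)^{1/(2m)} .
\]
We use the following conditions.
\begin{itemize}
\item[\cond1] $|z_j(u)|\le1$ for all $j$ and $u$, and the eigenvalues of $\Sigma=|D|^{-1}\int_D\bz(u)\bz(u)^\top\dd u$ lie in $[1/K,K]$.
\item[\cond2] $p\log\mu=o(\mu)$ and $r^2\sqrt\mu\to0$.
\end{itemize}

Condition \cond1 plays the role of condition ($\mathcal C$.3) of \cite{CCL}. As printed, that condition bounds $|\bphi^\top\bz(u)|$ from below for all unit vectors $\bphi$, which is impossible in dimension two or more. The proofs in \cite{CCL} use a lower eigenvalue bound, and we have added an upper one. No smoothness or randomness of the covariates is required.

Condition \cond2 holds for all $s$ and $k$ if $p^2=o(\mu)$, since $r^2\le p/\mu$. It thus contains the whole range of dimensions of \cite{CCL}. For $k\ge4$ and bounded $s$, it reduces to $p\log\mu=o(\mu)$. It implies $sr^2\to0$, because $s\le\mu r^2$.

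We first state the upper bound, which follows from standard arguments.

\begin{theorem}\label{thm:upper}
Assume \cond1 and $sr^2\to0$, and let $\lambda=r/\sqrt s$. Uniformly over $\bbeta\in\Theta(s)$ and $\P\in\mathcal B_k(\bbeta)$, the estimator $\hat\bbeta_\lambda$ exists with probability tending to one and $\|\hat\bbeta_\lambda-\bbeta\|=O_\P(r)$. If $\delta/r\to\infty$, then $\P\{\hat S_\lambda=S(\bbeta)\}\to1$ uniformly over $\bbeta\in\Theta(s,\delta)$ and $\P\in\mathcal B_k(\bbeta)$.
\end{theorem}

Our main result is the converse.

\begin{theorem}\label{thm:lower}
Consider any sequence of covariates and dimensions satisfying \cond1--\cond2.
\begin{enumerate}
\item[(i)] Estimation: for every positive sequence $\eta\to0$,
\[
\inf_{\hat\bbeta}\ \sup_{\bbeta\in\Theta(s)}\ \sup_{\P\in\mathcal P_k(\bbeta)}\P\big(\|\hat\bbeta-\bbeta\|\ge\eta r\big)\to1 .
\]
\item[(ii)] Selection: if $\delta=o(p^{1/(2m)}/\sqrt\mu)$, then $\mathcal R_k(s,\delta)\to1$.
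\item[(iii)] Both statements remain true when the suprema are restricted to suitable finite sets of pairs $(\bbeta,\P)$ with the following property. Along any sequence of such pairs and of unit vectors $\bphi\in\mathbb R^{p+1}$,
\[
\bphi^\top\bU(\bbeta)\big/\sqrt{\mathrm{Var}\{\bphi^\top\bU(\bbeta)\}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

For $k=2$ and $k=3$ we have $r=\sqrt{p/\mu}$, whatever $s$ is. The processes in Theorem~\ref{thm:lower} have $g=1$ and obey (iii), so they satisfy the conditions ($\mathcal C$.4)--($\mathcal C$.6) that \cite{CCL} places on the dependence. Hence the rate in \cite[Theorem 4.1(i)]{CCL} is optimal, even with one informative covariate.

The oracle properties in \cite{CCL} do not contradict this, since their tuning condition ($\mathcal C$.9) refers to the true support. The extension to weights computed from the data is raised there as an open question. By (ii), no such weights, and no other procedure, can select consistently over the class when the effects are $o(\sqrt{p/\mu})$. By Theorem~\ref{thm:upper}, selection is possible for effects of any order larger than $\sqrt{p/\mu}$.

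More generally, the two theorems give the same selection threshold when $s$ is bounded or $k\le3$. Each product density of even order lowers the exponent of $p$, and those of odd order change nothing.

We now turn to dimensions beyond \cond2. In the following two designs, $D$ is divided into $M$ pixels of equal volume, and $z_1,\dots,z_p$ are constant on each pixel with values in $\{-1,1\}$.
\begin{itemize}
\item In the \emph{factorial design}, $M=2^p$ and each sign vector occurs on exactly one pixel. Then $\Sigma=I$.
\item In the \emph{random design}, the $Mp$ values are independent fair signs, $\max(p,\mu^2)=o(M)$ and $\log M=O(\log\mu)$. Then $\|\Sigma-I\|\to0$ in probability. The covariates are drawn first and then held fixed, so $\mathcal R_k(s,\delta)$ is a random variable.
\end{itemize}

\begin{theorem}\label{thm:designs}
Let $s$ be fixed and $0<\delta\le1/4$.
\begin{enumerate}
\item[(i)] For the factorial design,
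\[
\mathcal R_k(s,\delta)\to0\ \text{ if }\ \frac{(\delta^2\mu)^m}{p}\to\infty,
\qquad
\mathcal R_k(s,\delta)\to1\ \text{ if }\ \frac{(\delta^2\mu)^m}{p}\to0 .
\]
\item[(ii)] For the random design with $k\ge4$ and $p\ge\mu\log\mu$,
\[
\mathcal R_k(s,\delta)=o_\P(1)\ \text{ if }\ \frac{(\delta^2\mu)^m}{\sqrt{p\mu\log\mu}}\to\infty,
\qquad
\mathcal R_k(s,\delta)\ge\frac12-o_\P(1)\ \text{ if }\ \frac{(\delta^2\mu)^m}{\sqrt{p\mu}}\to0 .
\]
\end{enumerate}
\end{theorem}

Take $s$ and $\delta$ fixed. By Theorem~\ref{thm:upper}, selection is possible for every design satisfying \cond1 when $p=o(\mu^m)$. By part (i), it can be impossible when $p/\mu^m\to\infty$. Under \eqref{eq:C4}, the limit on the number of covariates for selection is therefore of order $\mu$, to be compared with $\mu^{1/4}$ in \cite{CCL,CBC}.

For the random design, part (ii) allows $p=o(\mu^{2m-1}/\log\mu)$ and excludes $p/\mu^{2m-1}\to\infty$. With four Poisson product densities, for example, the two designs accommodate about $\mu^2$ and $\mu^3$ covariates respectively. Part (ii) also shows that the conclusion of Theorem~\ref{thm:lower}(ii) fails for some designs when $k\ge4$ and $\mu\log\mu\ll p\le\mu^m$. So for $k\ge4$ and fixed $s$, the range in \cond2 is optimal up to a factor $\log^2\mu$.

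\section{Discussion}

For the designs and dimensions of Theorem~\ref{thm:lower}, a logarithmic dependence on $p$ cannot be derived from conditions on a fixed number of product densities, even together with a central limit theorem. It requires further information, such as exponential moment bounds or a model for the interaction. Our processes are built from the covariates and have long-range dependence at orders above $k$. The lower bounds thus describe the reach of moment conditions, and make no claim about particular Cox, cluster or determinantal models.

Some questions remain open. We have not determined the selection threshold when $k\ge4$ and $s\to\infty$, nor the logarithmic factor in Theorem~\ref{thm:designs}(ii). The upper bound in that statement uses exact Poisson product densities and is not claimed for $\mathcal B_k$. It would also be interesting to know which feature of a general design determines the threshold when $p>\mu$, since by Theorem~\ref{thm:designs} the limiting spectrum of $\Sigma$ does not.

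\appendix

\section{Additional notation and auxiliary lemmas}

The letter $C$ denotes constants that depend only on $k$ and $K$. In Appendix~\ref{app:designs} they may also depend on $s$ and on the bound for $\log M/\log\mu$. Asymptotic inequalities are understood for large $n$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\TV$ for the total variation distance.

For $v\in\mathbb R^N$, let $\Ber(v)$ be the law of independent signs whose means are the $v_i$, truncated to $[-1,1]$. Pinsker's inequality, with each Kullback--Leibler divergence bounded by the $\chi^2$ divergence, gives
\begin{equation}\label{eq:pinsker}
\TV\{\Ber(v),\Ber(v')\}\le C\|v-v'\|,\qquad v,v'\in[-3/4,3/4]^N .
\end{equation}

Given $f\in[-1/4,1/4]^N$, the functions $\chi_I(\omega)=\prod_{i\in I}(\omega_i-f_i)/(1-f_i^2)^{1/2}$, $I\subset\{1,\dots,N\}$, form an orthonormal basis of $L^2\{\Ber(f)\}$. Let $\Pi$ be the projection onto the span of those with $|I|\le k$. A law $\nu$ is $k$-wise independent with means $f$ if and only if $\nu(\chi_I)=0$ for $1\le|I|\le k$.

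For $f=0$, part (ii) of the next lemma is due to O'Donnell and Zhao \cite{OZ}, who sharpened a result of \cite{AGM}.

\begin{lemma}\label{lem:repair}
(i) For every $\varphi$ in the range of $\Pi$, there is a function $\psi$ with $\Pi\psi=\varphi$ and $\|\psi\|_\infty\le C\|\varphi\|_{L^2}$.

(ii) Every law $\nu$ on $\{-1,1\}^N$ is within total variation distance $C\{\sum_{1\le|I|\le k}\nu(\chi_I)^2\}^{1/2}$ of a $k$-wise independent law with means $f$.
\end{lemma}

\begin{proof}
Polynomials $w$ of degree at most $k$ in independent signs with means in $[-1/4,1/4]$ satisfy the hypercontractive inequality $\|w\|_{L^4}\le C\|w\|_{L^2}$ \cite[Chapter 10]{OD}. By H\"older's inequality, $\|w\|_{L^2}\le C\|w\|_{L^1}$. The linear form $w\mapsto\langle\varphi,w\rangle$ on these polynomials therefore has norm at most $C\|\varphi\|_{L^2}$ with respect to $L^1$. A Hahn--Banach extension of it is represented by the required $\psi$.

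For (ii), apply (i) to $\varphi=\sum_{1\le|I|\le k}\nu(\chi_I)\chi_I$ and put $c=C\|\varphi\|_{L^2}$. Then $\{\nu+(c-\psi)\Ber(f)\}/(1+c)$ is a probability measure within distance $c$ of $\nu$. It gives mean zero to $\chi_I$ for $1\le|I|\le k$.
\end{proof}

We always take the admissible $\psi$ of least $L^2$ norm. The law in (ii) is then a semialgebraic, hence measurable, function of $(f,\nu)$.

\begin{lemma}\label{lem:moments}
There are $c_0>0$ and $C_0\ge1$, depending only on $m$, with the following property. For every bounded symmetric random variable $\xi$ with $\E\xi^{2m}\le c_0$, there is a symmetric variable $\zeta$, independent of $\xi$, such that $|\zeta|\le C_0$ and $\zeta+\xi$ has the moments of $\mathcal N(0,1)$ up to order $2m+1$.
\end{lemma}

\begin{proof}
Odd moments vanish by symmetry. The even moments $a_l=\E\zeta^{2l}$ must satisfy $a_0=1$ and
\[
a_l=(2l-1)!!-\sum_{i=1}^l\binom{2l}{2i}a_{l-i}\,\E\xi^{2i},\qquad1\le l\le m .
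\]
The solution tends to the vector of Gaussian moments as $\E\xi^{2m}\to0$. Let $\pm y_0,\dots,\pm y_m$ be the nodes of the Gauss--Hermite rule with $2m+2$ points. A symmetric signed measure on these nodes is determined by $(a_0,\dots,a_m)$ through an invertible Vandermonde system. Its weights are positive for the Gaussian moments, and so remain positive for all nearby moments.
\end{proof}

We say that a random vector $h$ is $(\varepsilon,\delta)$-\emph{noise} if its coordinates are independent, equal to $\delta$ and to $-\delta$ with probability $\varepsilon/2$ each, and zero otherwise.

\begin{lemma}\label{lem:guess}
Let $J$ be uniform on $\{1,\dots,q\}$. Let $b\in\mathbb R^q$ vanish except for $b_J=\pm\delta$, with a fair sign. Let $h$ be $(\varepsilon,\delta)$-noise independent of $b$. Then every randomized function $\hat J$ of $b+h$ satisfies $\P(\hat J=J)\le\varepsilon+1/(q\varepsilon)$.
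\end{lemma}

\begin{proof}
We have $\P(h_J\ne0)=\varepsilon$. The probability $\P(b+h=y,\,J=j,\,h_j=0)$ is zero unless $y_j=\pm\delta$, in which case it equals
\[
\frac{1-\varepsilon}{2q}\prod_{i\ne j}\P(h_i=y_i)\le\frac{\P(h=y)}{q\varepsilon}.
\]
Multiply by the probability that $\hat J=j$ on input $y$, and sum over $j$ and $y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

The following lemma is a version of the usual basic inequality and convexity argument for the lasso \cite{BRT,vdG}.

\begin{lemma}\label{lem:lasso}
Assume \cond1, and let $\bbeta\in\Theta(s)$ and $\lambda>0$. Put $\bar U=\bU(\bbeta)/\mu$ and
\[
\Gamma=3\lambda\sqrt s+\Big\{\bar U_0^2+\sum_{j=1}^p(|\bar U_j|-\lambda/2)_+^2\Big\}^{1/2}.
\]
If $18K\Gamma^2<\lambda$, then $\hat\bbeta_\lambda$ exists and $\|\hat\bbeta_\lambda-\bbeta\|\le9K\Gamma$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the closed convex set of vectors $v$ such that the criterion in \eqref{eq:lasso} is at least as large at $\bbeta+v$ as at $\bbeta$. We have $\mu^{-1}\{\ell(\bbeta+v)-\ell(\bbeta)\}=\bar U^\top v-\mathcal D(v)$, where
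\[
\mathcal D(v)=\mu^{-1}\int_D\big\{\ee^{v^\top\bz(u)}-1-v^\top\bz(u)\big\}\rho(u;\bbeta)\,\dd u .
\]
Moreover, $\bar U^\top v\le(\Gamma-3\lambda\sqrt s)\|v\|+\frac\lambda2\sum_{j\ge1}|v_j|$, and the penalty increases by at least $\lambda\sum_{j\ge1}|v_j|-2\lambda\sqrt s\|v\|$. Since $|v_0|\le\|v\|$, it follows that
\[
\mathcal D(v)+\tfrac\lambda2\|v\|_1\le\Gamma\|v\|,\qquad v\in\mathcal V .
\]
If $\|v\|_1\le1$, then $\mathcal D(v)\ge\|v\|^2/(9K)$, because $\ee^x-1-x\ge x^2/3$ on $[-1,1]$ and $\rho(\cdot;\bbeta)\ge\rho_*/\ee$. For such $v\in\mathcal V$ we obtain $\|v\|\le9K\Gamma$ and $\|v\|_1\le18K\Gamma^2/\lambda<1$. So $\mathcal V$ contains $0$ and does not meet the unit $\ell_1$ sphere. By convexity it lies inside the unit $\ell_1$ ball, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The cumulant of order $l\le k$ of $\sum_{u\in\bX}z_j(u)$ is the sum, over partitions $\{B_1,\dots,B_i\}$ of $\{1,\dots,l\}$, of $\int z_j(u_1)^{|B_1|}\cdots z_j(u_i)^{|B_i|}\gamma^{(i)}$. On $\mathcal B_k(\bbeta)$ it is at most $C\mu$ in absolute value. The centred moment of order $2m$ is a sum of products of at most $m$ cumulants, so $\E\bar U_j^{2m}\le C\mu^{-m}$. As $\lambda^{2m}=p/(s\mu^m)$,
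\[
\E\Gamma^2\le C\big(s\lambda^2+\mu^{-1}+p\lambda^{2-2m}\mu^{-m}\big)\le Cr^2 .
\]
Since $r^2/\lambda=r\sqrt s\to0$, Lemma~\ref{lem:lasso} applies with probability tending to one and gives the rate. Finally, if $\bbeta\in\Theta(s,\delta)$ and $\|\hat\bbeta_\lambda-\bbeta\|<\delta/2$, then $\hat S_\lambda=S(\bbeta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Spurious effects in $k$-wise independent signs}

\begin{proposition}\label{prop:hide}
Let $N\ge p\ge1$, $L\ge1$, and let $Z\in[-1,1]^{N\times p}$ satisfy $\|Z\|^2\le LN$. Let $h\in\mathbb R^p$ be $(\varepsilon,\delta)$-noise with $\delta\le1$. Suppose that $0<\sigma\le1/(8C_0)$ and
\begin{equation}\label{eq:budget}
\varepsilon\,(LN\delta^2/\sigma^2)^m\le c_0 .
\end{equation}
Put $\Delta=2N\ee^{-N/(4p)}+\P(\|h\|_1>1/4)$. Then there is a random vector $W\in[-1/4,1/4]^N$, independent of $h$, with the following property. For every $f\in[-1/4,1/4]^N$, some $k$-wise independent law $\nu_f$ with means $f$ is within total variation distance $CN^{2k}\Delta$ of both
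\begin{enumerate}
\item[(a)] the mixture $\E\,\Ber(f+W+Zh)$, and
\item[(b)] the law of a vector $\omega$ that can be coupled with $\omega'\sim\Ber(f)$ so that $\E\{a^\top(\omega-\omega')\}^2\le3\sigma\|a\|^2$ for all $a\in\mathbb R^N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $V=Z/\sqrt{LN}$ and $B=I-(I-VV^\top)^{1/2}$. In the positive semidefinite order, $B^2\preceq B\preceq VV^\top\preceq I$. Hence every row of $V$ and of $B$ has squared norm at most $p/N$.

Put $\xi=\sqrt{LN}\,h/\sigma$. By \eqref{eq:budget}, Lemma~\ref{lem:moments} applies to the coordinates of $\xi$. Let $\zeta\in\mathbb R^p$ have independent coordinates with the law it provides. Let $\zeta'\in\mathbb R^N$ have independent coordinates with the law it provides for the zero variable. Take $h,\zeta,\zeta'$ independent and define
\[
W^0=\sigma\{V\zeta+(I-B)\zeta'\},\qquad Y=W^0+Zh=\sigma\{V(\zeta+\xi)+(I-B)\zeta'\}.
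\]
The coordinates of $(\zeta+\xi,\zeta')$ are independent and have standard Gaussian moments up to order $2m+1\ge k$. Also $VV^\top+(I-B)^2=I$. So $Y$ has the mixed moments of $\mathcal N(0,\sigma^2I)$ up to order $k$. In particular,
\begin{equation}\label{eq:vanish}
\E\prod_{i\in I}Y_i=0\quad(1\le|I|\le k),\qquad\E\,YY^\top=\sigma^2I .
\end{equation}

We have $W^0_i/\sigma=\zeta_i'+(V\zeta-B\zeta')_i$. By Hoeffding's inequality, the second term exceeds $C_0$ in absolute value with probability at most $2\ee^{-N/(4p)}$. The event
\[
\mathcal G=\{\|W^0\|_\infty\le1/4,\ \|h\|_1\le1/4\}
\]
therefore has probability at least $1-\Delta$. Set
\[
W=W^0\,\mathbf 1(\|W^0\|_\infty\le1/4),\qquad\bar Y=Y\mathbf 1_{\mathcal G},\qquad\nu=\E\,\Ber(f+\bar Y).
\]
Then $\nu$ is within distance $\Delta$ of the mixture in (a).

We always have $|Y_i|\le\sigma C_0(\sqrt p+\sqrt N)+p\le2N$. By \eqref{eq:vanish}, for $1\le|I|\le k$,
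\[
|\nu(\chi_I)|\le C\Big|\E\prod_{i\in I}\bar Y_i\Big|=C\Big|\E\,\mathbf 1_{\mathcal G^c}\prod_{i\in I}Y_i\Big|\le CN^k\Delta .
\]
Lemma~\ref{lem:repair}(ii) gives a $k$-wise independent law $\nu_f$ with means $f$ within distance $CN^{2k}\Delta$ of $\nu$.

It remains to check that $\nu$ has the property in (b). Generate $\omega_i$ and $\omega_i'$ from the same uniform variable, with conditional means $f_i+\bar Y_i$ and $f_i$. Given $\bar Y$, the differences $\omega_i-\omega_i'$ are independent, with means $\bar Y_i$ and second moments $2|\bar Y_i|$. Thus
\[
\E\{a^\top(\omega-\omega')\}^2\le\E(a^\top Y)^2+2\sum_ia_i^2\,\E|Y_i|\le(\sigma^2+2\sigma)\|a\|^2\le3\sigma\|a\|^2 .\qedhere
\]
\end{proof}

\subsection{Construction of the processes}

Given $\eta\to0$, define
\[
\Lambda=\min(\eta^{-1/2},p^{1/2}),\quad s'=\min(s,\lfloor p/\Lambda^2\rfloor),\quad q=\lfloor p/s'\rfloor,\quad\varepsilon=\frac\Lambda q,\quad\delta=\frac{2\eta r}{\sqrt{s'}} .
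\]
Then $\Lambda\to\infty$, $s'\ge\max\{1,s/(2\Lambda^2)\}$, $\varepsilon\le2/\Lambda$ and $\varepsilon p\le2\Lambda s'$.

Choose $s'$ disjoint blocks of $q$ indices in $\{1,\dots,p\}$. Draw $b\in\mathbb R^p$ independently on each block as in Lemma~\ref{lem:guess}, with zeros outside the blocks, and put $\bbeta_b=(\theta,b^\top)^\top$. Let $h\in\mathbb R^p$ be independent $(\varepsilon,\delta)$-noise.

We record three estimates. First, since $\eta\Lambda^2\le1$,
\[
\varepsilon(\mu\delta^2)^m=\frac{\varepsilon p}{s}\Big(\frac{4\eta^2s}{s'}\Big)^m\le2\Lambda(8\eta)^m\to0 .
\]
We can thus choose $\sigma\to0$ such that \eqref{eq:budget} holds with $L=6K$ for all $N\le3\mu$. Second, $\Lambda s'\delta\le2\Lambda\eta r\sqrt s\to0$. Hence $\|b\|_1\to0$, $\bbeta_b\in\Theta(s)$ and $\varepsilon p\delta\to0$. Third, $\delta=o(\mu^{-1/4})$ by \cond2, and the binomial Chernoff bound gives
\begin{equation}\label{eq:h}
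\P(\|h\|_1>1/4)\le(4\ee\,\varepsilon p\delta)^{1/(4\delta)}\le\exp(-\mu^{1/4}).
\end{equation}

Let $\bX_0$ be the parent process of Section~\ref{sec:thinning}, and let $Z_{ij}=z_j(x_i)$ for $1\le j\le p$. Call $\bX_0$ \emph{regular} if $\mu\le N\le3\mu$ and $\|Z\|^2\le6KN$.

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} in the following form. If $T$ is a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, then $\P(\|T\|\ge y)\le p(\ee\|\E T\|/y)^{y/R}$ for $y\ge\ee\|\E T\|$. Given $N$, this applies to $T=Z^\top Z$ with $R=p$ and $\|\E T\|\le KN$. It gives $\P(\|Z\|^2>6KN\mid N)\le p\,2^{-6KN/p}$. By \cond2, $\bX_0$ is regular with probability tending to one. By \cond2 and \eqref{eq:h}, the error $N^{2k}\Delta$ in Proposition~\ref{prop:hide} tends to zero uniformly over regular parents.

For each value of $b$, put $f_i=\exp\{(Zb)_i\}-1$, so that $|f_i|\le1/4$. Thin $\bX_0$ with signs of law $\nu_f$ if it is regular, and of law $\Ber(f)$ otherwise. Let $\P_b$ be the law of the resulting process. By \eqref{eq:thin}, $\P_b\in\mathcal P_k(\bbeta_b)$.

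\subsection{Estimation and selection}

For $y\in\mathbb R^p$, let $\mathsf M(y)$ be the law of the pattern obtained by thinning a regular parent with signs of law $\E\,\Ber(W+Zy)$, and by deleting all points of any other parent. The law of $W$ does not depend on $f$, so the kernel $\mathsf M$ does not depend on $b$.

We have $|f_i-(Zb)_i|\le(Zb)_i^2$. Averaging over the signs of $b$ gives $\E\{(Zb)_i^4\mid Z\}\le3(s'\delta^2)^2$. Proposition~\ref{prop:hide}(a), \eqref{eq:h} and \eqref{eq:pinsker} therefore yield
\[
\E_b\,\TV\{\P_b,\ \E_h\mathsf M(b+h)\}\le o(1)+C\Big\{\E\sum_{i=1}^N(Zb)_i^4\Big\}^{1/2}\le o(1)+C\sqrt\mu\,\eta^2r^2=o(1).
\]
Up to an error $o(1)$ in all probabilities, we may thus assume that the pattern is drawn from $\mathsf M(b+h)$.

Let $\hat\bbeta$ be any estimator. In a given block, let $J$ be the position of the non-zero entry of $b$, and let $\hat J$ maximize $|\hat\beta_j|$ over the block. The coordinates of $b+h$ outside the block are independent of $b$ and $h$ inside it. So Lemma~\ref{lem:guess} applies and gives $\P(\hat J=J)\le3/\Lambda$. By Markov's inequality, $\hat J\ne J$ in at least half of the blocks, with probability at least $1-6/\Lambda$. Each such block contributes at least
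\[
\hat\beta_{\hat J}^2+(\delta-|\hat\beta_J|)^2\ge\hat\beta_J^2+(\delta-|\hat\beta_J|)^2\ge\delta^2/2
\]
to the squared error. On this event $\|\hat\bbeta-\bbeta_b\|^2\ge s'\delta^2/4=\eta^2r^2$. The maximum over $b$ is at least the average, which proves (i).

For (ii), note that \cond2 remains true when $s$ is replaced by $1$. Use the construction with $s=1$ and $\eta=\delta\sqrt\mu/(2p^{1/(2m)})$. There is one block, and $\bbeta_b\in\Theta(1,\delta)\subset\Theta(s,\delta)$. By Lemma~\ref{lem:guess}, any $\hat S$ equals $\{J\}$ with probability at most $3/\Lambda+o(1)$.

\subsection{Asymptotic normality of the score}

Fix any sequence of values of $b$ and of unit vectors $\bphi$. Thinning $\bX_0$ with $\omega'\sim\Ber(f)$ gives a Poisson process with intensity $\rho(\cdot;\bbeta_b)$. Let $\bU'$ be its score at $\bbeta_b$. The variable $\bphi^\top\bU'$ has the same variance as $\bphi^\top\bU(\bbeta_b)$ under $\P_b$, and this variance is at least $\mu/(\ee K)$. Since $|\bphi^\top\bz|\le\sqrt{p+1}=o(\sqrt\mu)$, the standardized cumulants of $\bphi^\top\bU'$ of order three or more tend to zero. So $\bphi^\top\bU'$ is asymptotically normal.

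Apply Proposition~\ref{prop:hide}(b) with $a_i=\bphi^\top\bz(x_i)$, for which $\E\|a\|^2\le2K\mu$. Outside an event of probability $o(1)$,
\[
\bphi^\top\bU(\bbeta_b)-\bphi^\top\bU'=\tfrac12a^\top(\omega-\omega')=O_\P(\sqrt{\sigma\mu})=o_\P(\sqrt\mu).
\]
Slutsky's lemma gives (iii). \qed

\section{Proof of Theorem~\ref{thm:designs}}\label{app:designs}

Put $t=\tanh\delta\le1/4$. For a covariate with values $\pm1$,
\begin{equation}\label{eq:tanh}
\rho_*(1\pm tz_j)=\exp(\theta-\log\cosh\delta\pm\delta z_j),
\end{equation}
which is an intensity with parameter in $\Theta(1,\delta)$.

\subsection{The factorial design}

If $(\delta^2\mu)^m/p\to\infty$, then $r=o(\delta)$ and Theorem~\ref{thm:upper} applies.

Suppose now that $(\delta^2\mu)^m/p\to0$. With $q=\min(p,\lceil\mu^{m+1}\rceil)$ we still have $(\delta^2\mu)^m/q\to0$. Choose $\varepsilon\to0$ such that $q\varepsilon\to\infty$ and $\varepsilon(\delta^2\mu)^m\to0$. Draw $b\in\mathbb R^q$ as in Lemma~\ref{lem:guess}, with $t$ in place of $\delta$, and set $b_j=0$ for $j>q$.

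Given $b$, draw a Poisson number $N$ with mean $\mu$, and then an $N\times p$ sign matrix with independent columns. Write $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^N$. If $\mu/2\le N\le2\mu$ and $j\le q$, column $j$ has the law $\nu_{b_j\mathbf 1}$ of Proposition~\ref{prop:hide}. Here the proposition is applied with the single column $Z=\mathbf 1$, with $L=1$, $\sigma=1/(8C_0)$ and $(\varepsilon,t)$-noise, so that $\Delta=2N\ee^{-N/4}$. In all other cases column $j$ has law $\Ber(b_j\mathbf 1)$. Place the $i$th point uniformly, independently of the others, in the pixel whose sign vector is row $i$.

Given $N$, any $k$ of the points are independent with density $|D|^{-1}\prod_j(1+b_jz_j)$. The factorial moments of $N$ are the powers of $\mu$. So the process belongs to $\mathcal P_k$, with the intensity \eqref{eq:tanh} for $j=J$ and the sign of $b_J$.

We have $qN^{2k}\Delta\to0$ uniformly for $\mu/2\le N\le2\mu$. Apply Proposition~\ref{prop:hide}(a) to each of the first $q$ columns. It shows that the law of the process is within distance $o(1)$ of the law of a randomized function of $b+h$, where $h\in\mathbb R^q$ is $(\varepsilon,t)$-noise. By Lemma~\ref{lem:guess}, any selector is correct with probability at most $\varepsilon+1/(q\varepsilon)+o(1)\to0$. \qed

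\subsection{Upper bound for the random design}

The hypotheses imply $\mu\log\mu\le p\le\mu^{2m}$. For a pattern $\mathbf x$ with pixel counts $n_1,\dots,n_M$ and independent fair signs $\epsilon_a$, put
\[
T_j(\mathbf x)=\sum_{u\in\mathbf x}z_j(u),\qquad\Phi(\mathbf x)=\E_\epsilon\Big(\sum_an_a\epsilon_a\Big)^{2m}.
\]
The idea is that no pattern makes $\sum_jT_j^{2m}$ much smaller than $p\Phi$. The mean of this sum is fixed by the product densities, so little room is left for one large term.

\emph{Step 1: properties of the design.} Let $\Lambda=C_1\sqrt{p\mu\log\mu}$, with $C_1$ a large constant. With probability tending to one, the design has the following properties.
\begin{enumerate}
\item[(D1)] Condition \cond1 holds.
\item[(D2)] For all $\bbeta\in\Theta(s)$ and $j\in\{1,\dots,p\}\setminus S(\bbeta)$, the number $a_j=\int_Dz_j(u)\rho(u;\bbeta)\,\dd u$ satisfies $a_j^2\le C\mu^2\log\mu/M$.
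\item[(D3)] For all $\mathbf x$ with at most $6\mu$ points and all $I\subset\{1,\dots,p\}$ with $|I|\le s+1$,
\[
\sum_{j\in\{1,\dots,p\}\setminus I}T_j(\mathbf x)^{2m}\ge(p-|I|-\Lambda)\,\Phi(\mathbf x).
\]
\end{enumerate}
For (D1), multiply the vector $\bz$ on each pixel by an independent fair sign. This leaves $\Sigma$ unchanged and produces an $M\times(p+1)$ matrix of independent signs. With probability tending to one, its singular values are $\sqrt M+O(\sqrt p)$ \cite[Theorem 4.6.1]{Ver}.

For (D2), write $\rho(\cdot;\bbeta)=c\prod_{l\in S(\bbeta)}(1+z_l\tanh\beta_l)$ with $c\le\ee\rho_*$, and expand the product. By Hoeffding's inequality and a union bound, the pixel averages of all products of between $1$ and $s+1$ distinct covariates are at most $C\sqrt{\log\mu/M}$ in absolute value.

For (D3), fix a non-empty $\mathbf x$. The variables $T_j(\mathbf x)^{2m}$ are independent and non-negative. They have mean $\Phi(\mathbf x)$ and, by Khintchine's inequality, second moment at most $C\Phi(\mathbf x)^2$. Independent non-negative variables satisfy $\P\{\sum(\xi_j-\E\xi_j)\le-y\}\le\exp\{-y^2/(2\sum\E\xi_j^2)\}$ \cite{Mau}. So the inequality in (D3) fails with probability at most $\exp\{-\Lambda^2/(2Cp)\}$. There are at most $(M+1)^{6\mu}(p+1)^{s+1}\le\exp(C\mu\log\mu)$ choices of the counts and of $I$, and a union bound applies if $C_1$ is large.

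\emph{Step 2: moments.} Fix such a design, $\bbeta\in\Theta(s)$ and $\P\in\mathcal P_k(\bbeta)$. Let $N=\sum_an_a$ and $\mu'=\E N\le\ee\mu$. Every polynomial of degree at most $2m$ in the pixel counts has the same mean under $\P$ as under the Poisson law.

Under the Poisson law, the even cumulants of $T_j$ equal $\mu'$ and the odd ones equal $a_j$. Hence $\E T_j^{2m}=\Psi(a_j)$, where $\Psi(a)$ is the sum over partitions of $\{1,\dots,2m\}$ of $(\mu')^{\#\text{even blocks}}a^{\#\text{odd blocks}}$. The number of odd blocks is an even number $2i$, and there are then at most $m-i$ even blocks. So $\Psi(a)\ge\Psi(0)$ for all $a$, and $\Psi(a)\le\Psi(0)+C\mu^{m-1}a^2$ if $a^2\le\mu$. The same moment formula, applied conditionally on the signs $\epsilon$, gives $\E\Phi(\bX)\ge\Psi(0)$. Let $S^c=\{1,\dots,p\}\setminus S(\bbeta)$. By (D2) and $p\le M$,
\begin{equation}\label{eq:mom1}
\sum_{j\in S^c}\E\{T_j^{2m}-\Phi(\bX)\}\le C\mu^{m+1}\log\mu .
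\end{equation}

Next, $\Phi\le C(N+Q)^m$, where $Q=\sum_an_a(n_a-1)$. Under the Poisson law the terms of $Q$ are independent, and their moments of orders $1,\dots,m$ are at most $C(\mu/M)^2$. As $\mu^2\le M$, we get $\E Q^m\le C$. On the event $N>6\mu$ we have $N\le2(N-\mu')$, and so $N^m\le C\mu^{-m}(N-\mu')^{2m}$. Therefore
\begin{equation}\label{eq:mom2}
\E\Phi(\bX)\le C\mu^m,\qquad\E\{\Phi(\bX)\mathbf 1(N>6\mu)\}\le C .
\end{equation}

\emph{Step 3: conclusion.} Apply (D3) with $I=S(\bbeta)\cup\{j\}$ for each $j\in S^c$. This gives
\[
\max_{j\in S^c}T_j^{2m}\le\sum_{j\in S^c}(T_j^{2m}-\Phi)+(\Lambda+1)\Phi+p\,\Phi\,\mathbf 1(N>6\mu),
\]
an inequality that is trivial when $N>6\mu$. By \eqref{eq:mom1} and \eqref{eq:mom2}, the right side has mean at most $C(\mu^{m+1}\log\mu+\Lambda\mu^m+p)\le C\Lambda\mu^m$.

For $j\in S^c$, the score coordinate is $T_j-a_j$, with $a_j^2\le\mu$. The remaining coordinates, at most $s+1$ in number, have variance at most $\ee\mu$. Hence $\|\bU(\bbeta)\|_\infty/\mu=O_\P(\lambda_0)$ uniformly, where $\lambda_0=\Lambda^{1/(2m)}/\sqrt\mu=o(\delta)$.

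Take $\lambda=\sqrt{\lambda_0\delta}$, which tends to zero. With probability tending to one, $\Gamma\le4\lambda\sqrt s$ in Lemma~\ref{lem:lasso}, and so $\|\hat\bbeta_\lambda-\bbeta\|\le C\lambda<\delta/2$. Thus $\hat S_\lambda$ is uniformly consistent on $\Theta(s,\delta)$. \qed

\subsection{Lower bound for the random design}

When $p$ is much larger than $N$, the matrix $Z$ has squared norm at least $p$, and Proposition~\ref{prop:hide} no longer gives the right order. We cancel the correlations with a random product density instead. Its second moment is computed as for spin glasses at high temperature \cite{ALR} and for low-degree likelihood ratios \cite{KWB}.

In this subsection, densities and Fourier coefficients $\hat\psi(I)$ refer to the uniform law on $\{-1,1\}^N$, so that $\chi_I=\prod_{i\in I}\omega_i$. We write $\circ$ for the coordinatewise product, $\bar\omega=N^{-1}\sum_i\omega_i$, $e_l=\sum_{|I|=l}\chi_I$ and $\bar e_l=e_l/\binom Nl$. Bounds of the following type are known \cite{GY}, and we include a short proof.

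\begin{lemma}\label{lem:sym}
Let $u=|\bar\omega|+N^{-1/2}$. Then $|\bar e_l(\omega)|\le(\ee\sqrt l\,u)^i$ for $1\le i\le l\le N$.
\end{lemma}

\begin{proof}
The number $e_l$ is the coefficient of $w^l$ in $\prod_i(1+w\omega_i)$. For complex $w$, the modulus of this product is at most $\exp(N|w||\bar\omega|+N|w|^2/2)$. Put $v=|\bar\omega|+\sqrt{l/N}$. On the circle $|w|=l/(Nv)$ the exponent is at most $l$. Cauchy's estimate and $\binom Nl\ge(N/l)^l$ give $|\bar e_l|\le(\ee v)^l\le(\ee\sqrt l\,u)^l$. Finally, $|\bar e_l|\le|\bar e_l|^{i/l}$ because $|\bar e_l|\le1$.
\end{proof}

\begin{proposition}\label{prop:random}
Let $k\ge4$, $p\ge N\ge k$ and $0<t<1$. Let $Z_1,\dots,Z_p$ be independent and uniform on $\{-1,1\}^N$. Put $\tau=\max(1,t^2N)$ and $\vartheta=\tau^{2m}/(pN)$. Let $d(Z)$ be the total variation distance from
\begin{equation}\label{eq:mix}
\frac1{2p}\sum_{j=1}^p\{\Ber(tZ_j)+\Ber(-tZ_j)\}
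\end{equation}
to the set of $k$-wise independent laws with zero means. Then $\E\,d(Z)\le C\vartheta^{1/4}$.
\end{proposition}

\begin{proof}
We may assume that $\vartheta$ is smaller than a constant depending on $k$. Put $\Lambda=\vartheta^{-1/4}$. Since $\vartheta\ge p^{-2}$, we have $\Lambda^2\le p$.

\emph{Step 1: a bounded function with prescribed low-degree part.} Let $H$ be the density of \eqref{eq:mix} and let $\varphi=\sum_{l=1}^mt^{2l}e_{2l}$. Then
\[
\Pi H(\omega)=1+p^{-1}\sum_j\varphi(\omega\circ Z_j).
\]
Apply Lemma~\ref{lem:repair}(i) to $\sum_{l=1}^m(2t)^{2l}e_{2l}$, whose $L^2$ norm is at most $C\tau^m$. Average the resulting function over permutations of the coordinates and over the change $\omega\mapsto-\omega$. Then multiply its Fourier coefficient at each $I$ by $2^{-|I|}$, which amounts to averaging over independent sign flips. We obtain an even, permutation invariant function $\psi$ with $\Pi\psi=\varphi$ and $\|\psi\|_\infty\le C\tau^m$.

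The weights $w_l=\sum_{|I|=l}\hat\psi(I)^2$ vanish for $l=0$ and for odd $l$. They satisfy $w_{2l}\le\tau^{2l}$ for $l\le m$, and $w_l\le C4^{-l}\tau^{2m}$ for all $l$. Let $\kappa=\sum_I\hat\psi(I)^2\chi_I=\sum_lw_l\bar e_l$. Lemma~\ref{lem:sym} with $i=\min(l,2m)$ gives
\begin{equation}\label{eq:kappa}
|\kappa(\omega)|\le C\{1+(\tau u)^{2m}\}.
\end{equation}

\emph{Step 2: the compensating density.} Put $\psi_j(\omega)=\psi(\omega\circ Z_j)$, and define $H'$ and $R$ by
\[
H'=\prod_{j=1}^p\Big(1-\frac\Lambda p\psi_j\Big)=1-\frac\Lambda p\sum_{j=1}^p\psi_j+R .
\]
We have $\Lambda\|\psi\|_\infty/p\le C\Lambda\sqrt\vartheta\le1$, so $H'\ge0$. The $\psi_j$ are independent, with $\E\psi_j(\omega)=0$ and $\E\psi_j(\omega)\psi_j(\omega')=\kappa(\omega\circ\omega')$. It follows that $\E H'(\omega)=1$ and $\E R(\omega)R(\omega')=F(\omega\circ\omega')$, where
\[
F=\sum_{i=2}^p\binom pi\Big(\frac xp\Big)^i,\qquad x=\frac{\Lambda^2\kappa}p,\qquad|F|\le x^2\ee^{|x|}.
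\]
Thus $\E\hat R(I)^2=\hat F(I)$. In particular, all Fourier coefficients of $F$ are non-negative. Those of odd order vanish because $R$ is even.

\emph{Step 3: the remainder has a small low-degree part.} Let $\alpha=\max(1/\tau,N^{-1/2})$, and let $\E_\alpha$ denote expectation over $\omega\sim\Ber(\alpha\mathbf 1)$. By the non-negativity just noted,
\begin{equation}\label{eq:tilt}
\E\sum_{|I|\le k}\hat R(I)^2\le\alpha^{-2m}\sum_I\alpha^{|I|}\hat F(I)=\alpha^{-2m}\,\E_\alpha F .
\end{equation}
Put $G=2+\sqrt N\,|\bar\omega-\alpha|$. Then $G\le4\sqrt N$ and $u\le1/\tau+G/\sqrt N$. Under $\Ber(\alpha\mathbf 1)$, Hoeffding's inequality bounds the probability that $G>2+y$ by $2\ee^{-y^2/2}$.

By \eqref{eq:kappa}, $|x|\le C\Lambda^2p^{-1}\{1+(\tau^2G^2/N)^m\}$. This gives the two bounds
\[
|x|\le C\Lambda^2p^{-1}(\tau\alpha G)^{2m},\qquad|x|\le C+C\Lambda^2\vartheta G^2=C+C\sqrt\vartheta\,G^2 .
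\]
Use the first for $x^2$ and the second for $\ee^{|x|}$. For small $\vartheta$ we obtain $\E_\alpha F\le C\Lambda^4p^{-2}(\tau\alpha)^{4m}$. Since $p\ge N$ and $m\ge2$, the right side of \eqref{eq:tilt} is at most
\[
C\Lambda^4\,\frac{\tau^{4m}\alpha^{2m}}{p^2}=C\Lambda^4\max\Big(\frac{\vartheta N}p,\ \vartheta^2N^{2-m}\Big)\le C\Lambda^4\vartheta=C .
\]

\emph{Step 4: exact independence.} Let $\nu$ have density $(\Lambda H+H')/\{\Lambda+\hat H'(\emptyset)\}$. Its distance to \eqref{eq:mix} is at most $\hat H'(\emptyset)/\Lambda$, which has mean $1/\Lambda$. For $1\le|I|\le k$, the coefficient of $\Lambda H$ at $I$ cancels that of $-(\Lambda/p)\sum_j\psi_j$. Hence $|\nu(\chi_I)|\le|\hat R(I)|/\Lambda$. By Step 3 and Lemma~\ref{lem:repair}(ii), the mean distance from $\nu$ to the $k$-wise independent laws with zero means is at most $C/\Lambda$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:designs}(ii). Suppose that $(\delta^2\mu)^m/\sqrt{p\mu}\to0$. Given the design and the parent process, put $Z_j=\{z_j(x_i)\}_{i\le N}$. Thin the parent with a $k$-wise independent law with zero means that is closest to \eqref{eq:mix}. For each $N$ there are finitely many matrices $Z$, so this choice is measurable. By \eqref{eq:thin}, the resulting law $\P_*$ belongs to $\mathcal P_k(\bbeta_*)$.

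Thinning with \eqref{eq:mix} itself gives the uniform mixture $\bar\P$ of the $2p$ Poisson laws with intensities \eqref{eq:tanh}. Therefore $\TV(\P_*,\bar\P)$ is at most the mean of $d(Z)$ over the parent process.

With probability tending to one, $\mu\le N\le3\mu$ and the parent points lie in distinct pixels, because $\mu^2=o(M)$. Given such a parent, the $Z_j$ are independent and uniform under the law of the design. Moreover $p\ge N$, and $\vartheta\to0$ uniformly. By Proposition~\ref{prop:random} and Fubini's theorem, the mean of $\TV(\P_*,\bar\P)$ over the design tends to zero.

The true support is empty under $\P_*$ and non-empty under every component of $\bar\P$. Hence
\[
2\mathcal R_k(s,\delta)\ge\inf_{\hat S}\big\{\P_*(\hat S\ne\emptyset)+\bar\P(\hat S=\emptyset)\big\}\ge1-\TV(\P_*,\bar\P)=1-o_\P(1),
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ALR} Aizenman, M., Lebowitz, J.L. and Ruelle, D. (1987). Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} \textbf{112} 3--20.

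\bibitem{AGM} Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. \emph{Inform. Process. Lett.} \textbf{88} 107--110.

\bibitem{AD} Alquier, P. and Doukhan, P. (2011). Sparsity considerations for dependent observations. arXiv:1102.1615.

\bibitem{BS} Baddeley, A.J. and Silverman, B.W. (1984). A cautionary example on the use of second-order methods for analyzing point patterns. \emph{Biometrics} \textbf{40} 1089--1093.

\bibitem{BGP} Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem{BRT} Bickel, P.J., Ritov, Y. and Tsybakov, A.B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} \textbf{37} 1705--1732.

\bibitem{CCL17} Choiruddin, A., Coeurjolly, J.-F. and Letu\'e, F. (2017). Spatial point processes intensity estimation with a diverging number of covariates. arXiv:1712.09562.

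\bibitem{CCL} Choiruddin, A., Coeurjolly, J.-F. and Letu\'e, F. (2023). Adaptive lasso and Dantzig selector for spatial point processes intensity estimation. \emph{Bernoulli} \textbf{29} 1849--1876. arXiv:2101.03698.

\bibitem{CBC} Coeurjolly, J.-F., Ba, I. and Choiruddin, A. (2023). Regularization techniques for inhomogeneous (spatial) point processes intensity and conditional intensity estimation. arXiv:2305.13470.

\bibitem{CCNT} Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A.B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} \textbf{49} 1347--1377.

\bibitem{DKS} Diakonikolas, I., Kane, D.M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proc. 58th IEEE Symposium on Foundations of Computer Science} 73--84.

\bibitem{GY} Gopalan, P. and Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. \emph{Theory Comput.} \textbf{16}.

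\bibitem{HRR} Hansen, N.R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. \emph{Bernoulli} \textbf{21} 83--143.

\bibitem{IPR} Ivanoff, S., Picard, F. and Rivoirard, V. (2016). Adaptive Lasso and group-Lasso for functional Poisson regression. \emph{J. Mach. Learn. Res.} \textbf{17}.

\bibitem{KWB} Kunisky, D., Wein, A.S. and Bandeira, A.S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem{Mas} Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

\bibitem{Mau} Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} \textbf{4}, Article 15.

\bibitem{OD} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

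\bibitem{OZ} O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. In \emph{Proc. APPROX/RANDOM 2018}, LIPIcs \textbf{116}.

\bibitem{PYY} Peled, R., Yadin, A. and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures Algorithms} \textbf{38} 502--525.

\bibitem{Tropp} Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} \textbf{12} 389--434.

\bibitem{vdG} van de Geer, S.A. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} \textbf{36} 614--645.

\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
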